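# A Minimum Loading for Self-Controlled Associative Memory with Ternary Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diluted Hebbian networks of ternary neurons are usually described by a recursion that is exact for extreme dilution. We determine when its retrieval states survive at a small but positive connection probability $\kappa$. The dynamics is deterministic, and the number of neurons tends to infinity first. A linearly stable retrieval state persists at all times if an explicit gain $\chi$ is below one. If $\chi>1$, the cross-talk carried by the other overlaps becomes macroscopic after $\ln(1/\kappa)/(2\ln\chi)+O(1)$ steps. For the self-control threshold of Bollé, Dominguez and Amari and pattern activity $a\le0.1$, this produces a *minimum* loading $\alpha_*$, asymptotic to $2a/\pi$. Below it, a network started in a memorized pattern forgets that pattern permanently. All overlaps and mutual informations become arbitrarily small as $\kappa\to0$, although the recursion predicts an overlap above $1-10^{-10}$. In the sparse limit a load-dependent correction of the threshold removes the minimum. Weaker forms of the failure are proved for extreme dilution itself and for every $\kappa$ up to full connectivity.

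## 1. Introduction

A sparsely coded associative memory has large basins of attraction only if its activity is regulated during recall (Amari, 1989). Dominguez and Bollé (1998) proposed that the network do this by itself, with a threshold proportional to the current width of the cross-talk noise. Bollé, Dominguez and Amari (2000) developed this self-control for ternary neurons and concluded that it lets the memory function autonomously. Versions for full connectivity and for synaptic noise followed (Bollé and Dominguez Carreta, 2000; Bollé and Heylen, 2004).

The conclusion for ternary neurons rests on the recursion for extremely diluted networks (Derrida et al., 1987; Yedidia, 1989; Bollé et al., 1994). Its derivation requires $C^t\ll N^{1/2}$, where $N$ is the number of neurons, $C$ the connectivity and $t$ the time. It is nevertheless used to find attractors, and it is commonly expected to apply whenever $C\ll N$. Simulations and mean-field calculations of storage capacities support this expectation (Arenzon and Lemke, 1994; Roudi and Treves, 2004).

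The question is then whether a network with a small positive $C/N$ really has the predicted attractors. We give a sharp criterion, with errors that are uniform in time. For sparse patterns it confirms self-control at high loading. It also shows that a self-controlled memory can fail because it holds *too few* patterns.

The mechanism is as follows. A few neurons that should be silent are activated by the cross-talk. They fire with the sign of that cross-talk, so they reinforce the small overlaps that caused it. Self-control keeps the fraction of such neurons fixed however weak the noise is, and therefore the gain of this loop diverges as the loading tends to zero. Once the loop has run away, the retrieved pattern dissolves into a mixture of very many patterns.

Amplification of cross-talk by a susceptibility is familiar from statistical neurodynamics and layered networks (Amari and Maginu, 1988; Domany et al., 1989), and our equation for the additional variance has the same form. Agliari et al. (2012) found that blank entries allow several patterns to condense together. The role of the kurtosis of the patterns recalls independent component analysis (Hyvärinen and Oja, 1997). To our knowledge, the minimum loading, the permanent erasure and the rigorous criterion are new.

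Section 2 defines the model, and Section 3 the mutual information and the macroscopic recursion. Section 4 derives the evolution equations, proves the criterion and applies it to sparse coding. Section 5 treats other connectivities, and Section 6 concludes.

## 2. The model

The pattern entries $\xi_i^\mu$, $i\le N$, $\mu\le p$, are independent. They equal $\pm1$ with probability $a/2$ each and $0$ otherwise. Write $\xi_i=(\xi_i^\mu)_\mu\in\mathbb R^p$, and let $\xi$ be a generic vector with this law.

The wiring variables $C_{ij}\in\{0,1\}$, $i\ne j$, are independent with mean $\kappa=C/N$. The number of patterns is $p=\lfloor\alpha C\rfloor$, where $\alpha>0$ is the loading. The neurons are updated synchronously:

$$
\sigma_{i,t+1}=F_{\theta_t}(h_{i,t}),\qquad h_{i,t}=\sum_{j\ne i}\frac{C_{ij}}{Ca}\,(\xi_i\cdot\xi_j)\,\sigma_{j,t}.\tag{1}
$$

Here $F_\theta(h)=\operatorname{sign}(h)$ if $|h|>\theta$, and $F_\theta(h)=0$ otherwise. The overlaps and the neural activity are

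$$
\mathbf m_t=\frac1{Na}\sum_i\xi_i\,\sigma_{i,t}\in\mathbb R^p,\qquad q_t=\frac1N\sum_i\sigma_{i,t}^2 .
$$

We write $\mathbf m_t=(m_t,\mathbf x_t)$, where $m_t$ is the overlap with pattern 1, and put $v_t=a\|\mathbf x_t\|^2$. Norms without a subscript are Euclidean.

The threshold is $\theta_t=\Theta(q_t)$, where $\Theta$ is smooth on $(0,1]$ and $0<\Theta(q)\le\bar c\sqrt{\alpha q}$ for some constant $\bar c$. Self-control is the choice

$$
\Theta(q)=c\sqrt{\alpha q},\tag{2}
$$

and Bollé et al. (2000) take $c^2=2\ln(1/a)$.

A *cue* is an initial state obtained by passing $\xi^1$ through a fixed memoryless channel, independently of the other patterns and of the wiring. We require its limiting overlap $\bar m_0$ to be positive, and call its limiting activity $\bar q_0$. The pattern itself is a cue.

Throughout, "w.h.p." means with probability tending to one as $N\to\infty$, with $\kappa$ and $t$ fixed. Constants $K$ and $O(\cdot)$ may depend on $a,\alpha,\Theta$ and the cue, but never on $N$, $\kappa$ or $t$. From Proposition 3 to the end of Section 4, $o(\cdot)$ refers to $N\to\infty$ followed by $\kappa\to0$, unless another limit is named.

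## 3. Mutual information and the macroscopic recursion

Let $I_t^\mu$ be the mutual information of the empirical joint law of $(\xi_i^\mu,\sigma_{i,t})$, $i\le N$. It is a continuous function of that law and vanishes on product laws. In mean-field theory the law for $\mu=1$ is fixed by $m$, $q$ and the activity-overlap $n=\langle\sigma^2(\xi^1)^2\rangle/a$. The information content per synapse is then $\alpha I^1$ (Bollé et al., 2000).

Let $\varphi$ be the standard normal density and $H(z)=\int_z^\infty\varphi$. Given $(m,q,v)$, put

$$
\Sigma=\sqrt{\alpha q+v},\qquad z=\frac{\Theta(q)}\Sigma,\qquad s=\frac m\Sigma,\qquad g=2(1-a)\varphi(z)+a[\varphi(z-s)+\varphi(z+s)],
$$

and define

$$
\begin{aligned}
m'&=H(z-s)-H(z+s), &\qquad n'&=H(z-s)+H(z+s),\\
q'&=an'+2(1-a)H(z), & v'&=(g/\Sigma)^2\,v .
\end{aligned}\tag{3}
$$

For $v=0$ this is the recursion for extreme dilution, which we call the *standard recursion*. Let $(\bar m_t,\bar q_t)$ be its orbit from the cue. Let $\Delta_t$ be the total variation distance between the empirical law of $(\xi_i^1,\sigma_{i,t})$ and the law that this orbit predicts. If $\Delta_t$ is small, the predicted overlap, activity and information content are all nearly correct.

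The *gain* $\chi(m,q)$ is the value of $g/\Sigma$ at $v=0$. It does not enter the standard recursion.

## 4. Self-control dynamics

### 4.1 General equations

The local field splits as

$$
h_{i,t}=\xi_i\cdot\mathbf m_t-\frac{\|\xi_i\|^2}{Na}\,\sigma_{i,t}+(W\sigma_t)_i,\qquad W_{ij}=\frac{C_{ij}-\kappa}{Ca}\,\xi_i\cdot\xi_j,\quad W_{ii}=0 .
$$

Define the *Gaussian network* by replacing $\|\xi_i\|^2/(Na)$ with $\alpha\kappa$, and $W$ with a matrix of independent $\mathcal N(0,\alpha(1-\kappa)/N)$ entries. The patterns and the initial state are unchanged.

An $n\times p$ matrix with independent centred entries in $[-1,1]$ has norm at most $K(\sqrt n+\sqrt p+\lambda)$ with probability at least $1-2e^{-\lambda^2}$ (Vershynin, 2018, Theorem 4.4.5). A union bound then shows that, for fixed $\delta\in(0,1]$, w.h.p.

$$
\frac1N\sum_{i\in A}(\xi_i\cdot\mathbf u)^2\le K\Big[\delta\ln\frac e\delta+\frac pN\Big]\qquad\text{for all }\|\mathbf u\|\le1,\ |A|\le\delta N .\tag{4}
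$$

**Lemma 1.** *Let $C\to\infty$, with $\kappa<1$ fixed or tending to zero, and let the initial state be independent of the wiring. Fix $T$, and suppose that w.h.p. the activity of the Gaussian network stays above a positive constant up to time $T$. Then the two networks can be coupled so that the fraction of sites at which they differ before or at time $T$ tends to zero in probability.*

*Proof.* We integrate out the matrix row by row, as Ben Arous and Guionnet (1995) do for asymmetric spin glasses. Condition on the patterns and the initial state. For a prescribed history $\sigma_0,\dots,\sigma_t$, let $P_i$ be the law of the $t+1$ outputs that row $i$ produces from these states. Define $\tilde P_i$ likewise for the Gaussian network.

The event that the network follows a given history is an intersection of events concerning single rows. Hence, given the history, the new states are independent. Site $i$ has law $P_i(\omega_i,\cdot)/P_i(\omega_i)$, where $\omega_i=(\sigma_{i,1},\dots,\sigma_{i,t})$. The same holds for $\tilde P_i$.

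Put $M_{ij}=(\xi_i\cdot\xi_j)^2/(pa^2)-1$ for $i\neq j$, $M_{ii}=0$, and $\nu_i=\|\xi_i\|^2/(pa)$. Expanding fourth moments gives

$$
\mathbb E[M_{12}M_{23}\mid\xi_1,\xi_3]=(\nu_1-1)(\nu_3-1)+2(M_{13}+1)/p+O(1/p),
$$

which tends to zero in $L^2$. The entries of $M$ have bounded moments. Thus $\mathbb E\operatorname{tr}M^4=o(N^4)$, and $\|M\|_{\rm op}/N\to0$ in probability.

For prescribed states, the covariance of $(W\sigma_l)_i$ and $(W\sigma_{l'})_i$ is

$$
(1-\kappa)\frac pC\cdot\frac1N\sum_{j\ne i}(1+M_{ij})\,\sigma_{j,l}\sigma_{j,l'} .
$$

It therefore approaches its Gaussian value on average over $i$, uniformly in the history. The site average of $\sum_j\mathbb E|W_{ij}|^3$ is of order $C^{-1/2}$ in probability. Each Gaussian field has a bounded density when the activities are bounded below. So the multivariate central limit theorem gives

$$
\frac1N\sum_i\|P_i-\tilde P_i\|_1\to0,\tag{5}
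$$

uniformly over such histories.

Relation (5) persists if $P_i$ and $\tilde P_i$ are evaluated on two histories differing at $o(N)$ sites. Indeed, the Gaussian covariances and the thresholds then change by $o(1)$. By (4), the mean fields change by $o(1)$ in mean square over the sites.

Now proceed by induction on $t$, coupling the new states maximally at each site. Where the two paths agree so far, the probability of a new disagreement is at most $2\|P_i-\tilde P_i\|_1/\tilde P_i(\omega_i)$. The denominator is the product of the conditional probabilities of the outcomes actually drawn. Hence $\mathbb E[1/\tilde P_i(\omega_i)]\le3^t$, and the expected fraction of sites with $\tilde P_i(\omega_i)<\eta$ is at most $3^t\eta$. Using (5) and then letting $\eta\to0$ completes the step. ∎

The next lemma replaces site averages by expectations. Let $Z_i\in\mathbb R^T$ be independent standard Gaussian vectors, independent of the patterns. Write $\mathbb E_N$ for the average over the points $(\xi_i,Z_i)$, $i\le N$.

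**Lemma 2.** *Let $T$ be fixed, $p\to\infty$ and $p/N\le\gamma\le1$. Let $\ell$ range over the functions $1$, $\xi\cdot\mathbf u$ and $|\xi\cdot\mathbf u|$ with $\|\mathbf u\|\le1$. Let $A$ range over intersections of two half-spaces of $\mathbb R^{p+T}$. There is a universal bounded function $\Omega$, with $\Omega(0+)=0$, such that for each $\eta\in(0,1]$, w.h.p.*

$$
\sup_{\ell,\ \mathbb P(A)\le\eta}\big|(\mathbb E_N-\mathbb E)(\ell\,1_A)\big|\le\sqrt\gamma\;\Omega(\eta+\gamma).
$$

*Proof.* The sets $A$ have Vapnik–Chervonenkis dimension at most $Kp$. Such a class has $L^2$ covering numbers at most $(K/\epsilon)^{Kp}$ under every probability measure. It also satisfies $\sup_A|(\mathbb E_N-\mathbb E)1_A|\le K\sqrt\gamma$ w.h.p. (Vershynin, 2018, Chapter 8).

Each set in the supremum therefore contains at most $(\eta+K\sqrt\gamma)N$ points. By (4), the functions $\ell1_A$ have empirical $L^2$ norm at most some $\varsigma$ that is bounded and tends to zero with $\eta+\gamma$.

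To cover these functions, first take a net of vectors $\mathbf u$, using (4) with $\delta=1$. For each point of the net, cover the sets $A$ under the empirical measure weighted by $\ell^2$. The resulting covering numbers are again at most $(K/\epsilon)^{Kp}$. Symmetrization in probability (van der Vaart and Wellner, 1996, Lemma 2.3.7) and Dudley's entropy bound give, w.h.p., the estimate $K\sqrt\gamma\int_0^\varsigma\sqrt{\ln(K/\epsilon)}\,d\epsilon$. ∎

With $Z$ a standard normal variable, put

$$
\bar F_q(h)=\mathbb E\,F_{\Theta(q)}(h+\sqrt{\alpha q}\,Z),\qquad \Phi(\mathbf m,q)=\frac1a\,\mathbb E\big[\xi\,\bar F_q(\xi\cdot\mathbf m)\big].
$$

For $q$ bounded below, $\bar F_q$ has bounded derivatives of every order, and $\Phi$ is Lipschitz uniformly in $p$. By symmetry, $\Phi^\mu=\mathbb E\bar F_q(m^\mu+\sum_{\nu\ne\mu}\xi^\nu m^\nu)$, which is odd in $m^\mu$. Taylor's formula gives

$$
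\Phi^\mu=m^\mu\Big[\mathbb E\bar F_q'(\xi\cdot\mathbf m)+O\big((m^\mu)^2\big)\Big].\tag{6}
$$

Let $f$ have a bounded fourth derivative. Replacing the entries of $\xi$ one at a time by Gaussians gives, for any vector $\mathbf x$,

$$
\mathbb Ef(\xi\cdot\mathbf x)=\mathbb Ef\big(\sqrt a\,\|\mathbf x\|Z\big)+O\big(\|\mathbf x\|_\infty^2\|\mathbf x\|^2\big).\tag{7}
$$

Finally, let $r^\mu=(Na)^{-1}\sum_i\xi_i^\mu\xi_i^1$ for $\mu\ge2$, let $r^1=0$, and put $\hat{\mathbf r}=\mathbf r/\|\mathbf r\|$. These chance correlations between the patterns will seed the instability.

**Proposition 3.** *Start from a cue. For small enough $\kappa$ and every $t$, w.h.p. $q_t\ge1/K$, $\|\mathbf m_t\|\le K$ and*

$$
\mathbf m_{t+1}=\Phi(\mathbf m_t,q_t)+\mathbf e_t,\qquad\|\mathbf e_t\|\le K\sqrt\kappa .\tag{8}
$$

*For all $\mu$, the empirical law of $(\xi_i^\mu,\sigma_{i,t+1})$ is within $K\sqrt\kappa$ of the law of $\big(\xi^\mu,F_{\theta_t}(\xi\cdot\mathbf m_t+\sqrt{\alpha q_t}\,Z)\big)$. Moreover, with $\mathbf e_{-1}=(0,\mathbf x_0)$, for each fixed $t\ge-1$,*

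$$
\hat{\mathbf r}\cdot\mathbf e_t=\bar m_{t+1}\sqrt{\alpha\kappa}+o(\sqrt\kappa),\qquad\max_{\mu\ge2}|e_t^\mu|=o(\sqrt\kappa).\tag{9}
$$

*Proof.* By Lemma 1 and (4) it suffices to treat the Gaussian network. We use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). Orthonormalize $\sigma_0,\sigma_1,\dots$ in order, adding an arbitrary new direction whenever a state depends linearly on its predecessors. The matrix sends each new direction to a Gaussian vector independent of the past. Hence, for $t<T$,

$$
\sigma_{i,t+1}=F_{\theta_t}\big(\xi_i\cdot\mathbf m_t+\mathbf b_t\cdot Z_i-\alpha\kappa\,\sigma_{i,t}\big),\qquad\|\mathbf b_t\|^2=\alpha(1-\kappa)q_t,
$$

with $Z_i$ as in Lemma 2. The vectors $\mathbf m_t$ and $\mathbf b_t$ are random, but that lemma is uniform over them.

Suppose $q_t\ge q_{\min}:=\min(\bar q_0/2,H(\bar c))$. The last term in the field matters only in two slabs of width $2\alpha\kappa$ around $\pm\theta_t$. These slabs have probability $O(\kappa)$, also when weighted by $|\xi\cdot\mathbf u|$. By Lemma 2, dropping the term changes all averages in question by $o(\sqrt\kappa)$, uniformly in $t$.

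Dropping the factor $1-\kappa$ changes the expectations by $O(\kappa)$. Lemma 2 with $\eta=1$ now gives (8) and the statement about the joint laws. In particular $q_{t+1}\ge2H(\bar c)-K\sqrt\kappa\ge q_{\min}$, so the argument can be repeated. The bound on $\|\mathbf m_t\|$ follows from (4).

We turn to (9). The law of large numbers over $\mu$ gives

$$
\|\mathbf r\|^2\to\alpha\kappa,\qquad\|\mathbf x_0\|^2\to\alpha\kappa\,\bar q_0/a,\qquad\mathbf r\cdot\mathbf e_{-1}\to\alpha\kappa\,\bar m_0 .
$$

Hoeffding's inequality gives $\|\mathbf r\|_\infty,\|\mathbf x_0\|_\infty\to0$. This settles $t=-1$.

Fix $t\ge0$. Since the evolution of $(\mathbf m,q)$ is Lipschitz and preserves the plane $\mathbf x=0$, we have $\|\mathbf x_t\|\le K^{t+1}\sqrt\kappa$ and $(m_t,q_t)=(\bar m_t,\bar q_t)+o(1)$. Compare

$$
F_{\theta_t}(\xi\cdot\mathbf m_t+\mathbf b_t\cdot Z)\qquad\text{with}\qquad F^0=F_{\theta_t}(\xi^1m_t+\mathbf b_t\cdot Z).
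$$

Their difference is a signed sum of four indicators of sets as in Lemma 2, each of probability $O(\|\mathbf x_t\|)=o(1)$. Also $\mathbb E[(\xi\cdot\mathbf u)F^0]=0$ if $u^1=0$. Uniformly over such unit vectors, therefore,

$$
\mathbf u\cdot\mathbf e_t=a^{-1}\,\mathbb E_N[(\xi\cdot\mathbf u)F^0]+o(\sqrt\kappa).
$$

Now condition on the patterns, and let $\mathbf u$ be $\hat{\mathbf r}$ or a coordinate vector with index $\mu\ge2$. The function $F^0$ is built from half-spaces in the fixed dimension $T+1$. The largest deviation of the last site average from its mean over the $Z_i$ thus has expectation $O(\sqrt{T/N})$. By the bounded differences inequality and (4), it tends to zero simultaneously for these $p$ vectors.

The mean of $F^0$ over $Z_i$ is odd in $\xi_i^1$, so it equals $\xi^1_i$ times a constant, namely $\bar m_{t+1}+o(1)$. Hence $\mathbf u\cdot\mathbf e_t=\bar m_{t+1}\,\mathbf u\cdot\mathbf r+o(\sqrt\kappa)$, which is (9). ∎

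### 4.2 Stability of recall

We say that the standard recursion *predicts recall* if $(\bar m_t,\bar q_t)$ converges to a fixed point $(m_*,q_*)$, with $m_*>0$, whose Jacobian has spectral radius below one. We then write $\chi=\chi(m_*,q_*)$. If $\chi>1$, put

$$
t_\kappa=\frac{\ln(1/\kappa)}{2\ln\chi}.
$$

**Theorem 1.** *Start from a cue for which the standard recursion predicts recall. There are $K,\delta,\kappa_0>0$ such that the following statements hold w.h.p. for $\kappa\le\kappa_0$.*

*(a) If $\chi<1$, then $\Delta_t\le K\sqrt\kappa$ and $v_t\le K\kappa$ for every $t$.*

*(b) If $\chi>1$, then for every $t$ with $\kappa\chi^{2t}\le\delta$,*

$$
K^{-1}\kappa\chi^{2t}\le v_t\le K\kappa\chi^{2t},\qquad\Delta_t\le K(\sqrt\kappa+\kappa\chi^{2t}).
$$

*For each fixed $L$, uniformly in $t\le t_\kappa+L$, we have $\|\mathbf x_t\|_\infty=o(1)$, and $(m_t,q_t,v_t)$ obeys (3) with an error $o(1)$ per step.*

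*Proof.* Put $d_t=|m_t-\bar m_t|+|q_t-\bar q_t|$ and $\chi_t=\chi(\bar m_t,\bar q_t)>0$. By Proposition 3, $(m_t,q_t)$ obeys the standard recursion with an error $O(\|\mathbf x_t\|^2+\sqrt\kappa)$. By (6),

$$
x_{t+1}^\mu=\lambda_t^\mu x_t^\mu+e_t^\mu,\qquad\lambda_t^\mu=\chi_t+O(d_t+\|\mathbf x_t\|^2).\tag{10}
$$

The standard recursion is smooth. In a suitable norm it contracts a neighbourhood of the fixed point, which the orbit enters after finitely many steps. Hence

$$
d_t+\Delta_t\le K\Big(\max_{l<t}\|\mathbf x_l\|^2+\sqrt\kappa\Big)\tag{11}
$$

as long as the right-hand side is below a fixed constant. Also $\chi_t\to\chi$ exponentially fast, so $\Pi_t=\prod_{l<t}\chi_l$ lies between constant multiples of $\chi^t$.

(a) Suppose $\|\mathbf x_l\|\le A\sqrt\kappa$ for $l\le t$. For $\kappa$ small, depending on $A$, we have $|\lambda_l^\mu|\le\chi_l\chi^{-1/2}$. Iterating (10) gives $\|\mathbf x_{t+1}\|\le K\sqrt\kappa\sum_{j\ge0}\chi^{j/2}$, with $K$ independent of $A$. A large $A$ closes the induction, and (11) bounds $\Delta_t$.

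(b) Suppose $\|\mathbf x_l\|\le A\sqrt\kappa\,\chi^l$ for $l<t$, and $\kappa\chi^{2t}\le\delta$. By (10) and (11),

$$
\sum_{l<t}\max_\mu\big|\ln(\lambda_l^\mu/\chi_l)\big|\le\epsilon_1:=K\big(A^2\delta+\sqrt\kappa\ln(1/\kappa)\big).
$$

Iterating (10) therefore gives

$$
\frac{x_t^\mu}{\Pi_t}=\sum_{l=0}^t\big(1+O(\epsilon_1)\big)\frac{e_{l-1}^\mu}{\Pi_l}.\tag{12}
$$

The right-hand side has norm at most $K\sqrt\kappa$. Choosing $A$ large, and then $\delta$ and $\kappa$ small, closes the induction. This proves both upper bounds.

For the lower bound, project (12) on $\hat{\mathbf r}$ and fix an integer $l_0$. The terms with $l>l_0$ and the factors $O(\epsilon_1)$ together contribute at most $K(\chi^{-l_0}+\epsilon_1)\sqrt\kappa$. All $\bar m_l$ are positive, so by (9) the remaining terms contribute at least $\bar m_0\sqrt{\alpha\kappa}-o(\sqrt\kappa)$. Taking $l_0$ large and $\delta$ small gives $\|\mathbf x_t\|\ge\sqrt\kappa\,\chi^t/K$.

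The same splitting in each coordinate gives

$$
\|\mathbf x_t\|_\infty\le K\sqrt\kappa\,\chi^t\big(\chi^{-l_0}+o(1)\big)
$$

for every $l_0$. Thus $\|\mathbf x_t\|_\infty=o(1)$ while $\kappa\chi^{2t}\le\delta$. Only boundedly many steps remain before $t_\kappa+L$, and the $\lambda^\mu_t$ are bounded, so this estimate persists until then. Equations (6) and (7) now reduce Proposition 3 to (3). ∎

For self-control with $c^2=2\ln(1/a)$, we have $\varphi(c)=a/\sqrt{2\pi}$. Hence $g\le3a/\sqrt{2\pi}$ at the fixed point. Since $q_*\ge am_*$, it follows that $\chi^2\le9a/(2\pi\alpha m_*)$. Theorem 1(a) thus confirms the predicted recall whenever $\alpha m_*>9a/(2\pi)$.

### 4.3 Sparsely coded models

At low loading the outcome is different. With $c^2=2\ln(1/a)$, define

$$
B(z)=\frac{4(1-a)^2\varphi(z)^2}{a+2(1-a)H(z)},\qquad\alpha_*=B(c)=\frac2\pi\,\frac{a^2(1-a)^2}{a+2(1-a)H(c)} .
$$

Then $\alpha_*<2a/\pi$, and $\alpha_*\sim2a/\pi$ as $a\to0$. Numerically, $\alpha_*\approx0.040$ for $a=0.1$ and $\alpha_*\approx0.0050$ for $a=0.01$.

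**Theorem 2.** *Let $a\le0.1$ and $\alpha\le2a/\pi$. Use self-control with $c^2=2\ln(1/a)$, and start from $\sigma_0=\xi^1$. The standard recursion predicts recall, with $\bar m_t\ge1-10^{-10}$ for all $t$.*

*(a) If $\alpha>(1+10^{-8})\alpha_*$, then $\chi<1$, so Theorem 1(a) applies.*

*(b) If $\alpha<\alpha_*$, then $\chi>1$. For every $\epsilon>0$ there are $L$ and $\kappa_0>0$ such that, for $\kappa\le\kappa_0$, w.h.p. $\Delta_t\le\epsilon$ for $t\le t_\kappa-L$. For every $t\ge t_\kappa+L$, w.h.p.*

$$
\max_{\mu}|m_t^\mu|\le\epsilon,\qquad\max_\mu I_t^\mu\le\epsilon,\qquad q_t\ge0.4 .
$$

*Part (b) holds also for any other cue for which the standard recursion predicts recall.*

For example, $a=0.1$, $\alpha=0.01$ and $\kappa=10^{-4}$ give $t_\kappa\approx6.6$.

The proof uses a comparison between the growth of the overlap and that of the cross-talk.

**Lemma 4.** *In (3), let $a<1/3$, $z^2\le1/2$ and $s>0$. Then*

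$$
\frac{m'}{sg}\le1-\Big(\frac13-a\Big)\big(1-e^{-s^2/4}\big).
$$

*Proof.* Put $f(u)=e^{-u^2/2}\cosh(zu)$. Then

$$
m'=2\varphi(z)\int_0^sf(u)\,du,\qquad g=2\varphi(z)\big[1-a(1-f(s))\big].
$$

The power series of $G(w)=\cosh(z\sqrt w)$ shows that $G''\ge0$ and $G'\le z^2G/2\le G/4$. Hence $e^{-w/2}G(w)$ is convex; that is, $f$ is convex as a function of $u^2$.

It follows that $1-f(u)\ge(u/s)^2(1-f(s))$ for $0\le u\le s$. With $E=1-f(s)$ we obtain

$$
\frac{m'}{sg}\le\frac{1-E/3}{1-aE}\le1-\Big(\frac13-a\Big)E .
$$

Finally, $f(s)\le e^{-(1-z^2)s^2/2}\le e^{-s^2/4}$. ∎

The ratio $m'/(sg)$ is the factor by which $\varrho=m/\sqrt v$ changes in one step of (3). At a fixed point with $v=0$ it equals $1/\chi$. So for $a<1/3$, every retrieval fixed point with $z^2\le1/2$ has $\chi>1$, whatever the loading.

*Proof of Theorem 2.*

*Step 1: the standard recursion.* Under (2) it factors through $s=m/\sqrt{\alpha q}$, by the map $\Psi(s)=m'/\sqrt{\alpha q'}$. At a fixed point its Jacobian has eigenvalues $0$ and $\Psi'$. Put $S=(\alpha a)^{-1/2}$, which is the value of $s$ for the cue $\xi^1$. Differentiating, and using $q'\ge am'$, gives

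$$
|\Psi'(s)|\le3S\varphi(s-c)\qquad\text{whenever } m'\ge1/2.\tag{13}
$$

Our assumptions give $S\ge\sqrt{\pi/2}/a>12.5$ and $c\le0.172S$. For $s\ge0.7S$ we have $s-c\ge0.528S\ge6.6$, so $m'\ge1-2H(6.6)\ge1-10^{-10}$. Also $q'\le a+2H(c)\le2a$, whence $\Psi(s)\ge0.7S$. By (13), $\Psi$ is a contraction of $[0.7S,\infty)$, and recall is predicted.

At any fixed point, $\chi^2=g^2/(\alpha q_*)\ge\alpha_*/\alpha$. At the present one,

$$
g\le2(1-a)\varphi(c)+2a\varphi(6.6),\qquad q_*\ge(1-10^{-10})\big[a+2(1-a)H(c)\big].
$$

These give $\chi^2\le(1+10^{-8})\alpha_*/\alpha$, which proves (a). From now on let $\alpha<\alpha_*$. The assertion about $t\le t_\kappa-L$ follows from Theorem 1(b).

*Step 2: every orbit of (3) with $v>0$ loses its overlap.* The function $e^{z^2/2}H(z)=\int_0^\infty e^{-zu}\varphi(u)\,du$ is log-convex, and hence so is $2e^{z^2}H(z)$. The latter equals 1 at $z=0$ and is below 1 at $z=1$. Thus $2H(z)\le e^{-z^2}$ on $[0,1]$. For $z^2\le1/2$ this yields

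$$
B(z)\ge\frac2\pi\,\frac{(1-a)^2}{1+0.65a}\ge2c^2\cdot\frac2\pi\,a(1-a)^2\ge2c^2\alpha_* .\tag{14}
$$

The middle inequality says $4a\ln(1/a)(1+0.65a)\le1$. Its left-hand side increases on $(0,0.1]$ and is below $0.99$ at $a=0.1$.

The function $1/(z^2B(z))$ is a sum of log-convex functions, so it is convex. Its values at the endpoints, together with (14), give

$$
z^2B(z)\ge c^2\alpha_*\qquad\text{for }1/\sqrt2\le z\le c.\tag{15}
$$

Put $y=v/(\alpha q)$, so that $z^2=c^2/(1+y)$. The condition $z^2\le1/2$ reads $y\ge y_0:=2c^2-1$. From (3),

$$
y'=\frac{g^2}{\alpha q'}\,\frac y{1+y}\ge\frac{B(z)}\alpha\,\frac y{1+y}\ge\frac{\alpha_*}\alpha\,\min(y,y_0).\tag{16}
$$

The last step uses (15) for $y\le y_0$ and (14) for $y\ge y_0$.

Hence $y$ grows geometrically until it passes $y_0$. At all later steps, $y\ge(\alpha_*/\alpha)y_0$ and $q\ge2H(1/\sqrt2)>0.47$. In this region $s^2=\varrho^2y/(1+y)\ge\varrho^2/2$, so Lemma 4 forces $\varrho\to0$. Since $v'\le g^2\le2/\pi$, also $m\to0$. The convergence is uniform on compact sets of initial points with $q,v>0$.

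*Step 3: the network cannot return.* We now treat all $p$ overlaps alike. Put

$$
V=a\|\mathbf m\|^2,\qquad M=\|\mathbf m\|_\infty,\qquad D=\|\mathbf m\|^2/M^2 .
$$

The number $D$ measures how many patterns take part in the state. For a large integer $R$, let $\mathcal R$ be the region

$$
q\ge0.4,\qquad V\ge y_0\alpha q,\qquad D\ge R+\tfrac12,
$$

within the ball $\|\mathbf m\|\le K$. We show that the network cannot leave $\mathcal R$ when $\kappa$ is small.

In $\mathcal R$ we have $M^2\le K/R$. By (6), (7) and Proposition 3, the pair $(q,V)$ obeys (3) with $m=0$ and $v=V$, up to an error $O(1/R+\sqrt\kappa)$. The strict margins found in Step 2 preserve the first two conditions.

For the third we need an exact formula. With $\theta=\Theta(q)$,

$$
\bar F_q(h)=\frac2\pi\int_0^\infty\frac{\cos k\theta}k\,e^{-\alpha qk^2/2}\sin kh\,dk .
$$

Independence of the entries of $\xi$ then gives $\Phi^\mu=\Lambda(m^\mu)$, with the same odd function for every $\mu$:

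$$
\Lambda(x)=\frac2\pi\int_0^\infty\frac{\cos k\theta}k\,e^{-\alpha qk^2/2}\;\mathbb E\cos(k\,\xi\cdot\mathbf m)\;\frac{\sin kx}{1-a+a\cos kx}\,dk .
$$

Each derivative of $\Lambda$ is bounded uniformly on $\mathcal R$. The last fraction expands as $kx-(1-3a)(kx)^3/6+\cdots$. By (7),

$$
\Lambda'(0)=\frac{2\varphi(z)}\Sigma+O(1/R),\qquad\Lambda'''(0)=-\frac{2(1-3a)(1-z^2)\varphi(z)}{\Sigma^3}+O(1/R).
$$

Here $z^2\le1/2$. For large $R$, therefore, $\Lambda$ is increasing on $[0,M]$. Moreover $\Lambda(x)/x$ decreases there as a function of $x^2$, with slope bounded away from zero.

Put $\tau_\mu=(m^\mu/M)^2$, so that $D=\sum_\mu\tau_\mu$. For some constant $b>0$,

$$
D(\Phi)=\sum_\mu\frac{\Lambda(m^\mu)^2}{\Lambda(M)^2}\ge D+bM^2\sum_\mu\tau_\mu(1-\tau_\mu)\ge D+\frac{bM^2}2\operatorname{dist}(D,\mathbb Z).
$$

The last step uses $\tau(1-\tau)\ge\frac12\operatorname{dist}(\tau,\mathbb Z)$ and the triangle inequality.

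If $D\ge R+3/4$, then $D(\Phi)\ge R+3/4$. Otherwise $\operatorname{dist}(D,\mathbb Z)\ge1/4$ and $M^2\ge1/(KR)$. In both cases $1/D(\Phi)$ lies below $1/(R+\frac12)$ by an amount independent of $p$ and $\kappa$. Since $1/D$ is Lipschitz where $\|\mathbf m\|$ is bounded below, the error $\mathbf e_t$ cannot remove this margin when $\kappa$ is small. So $\mathcal R$ is never left.

*Step 4: conclusion.* By Theorem 1(b), $v_t$ exceeds a positive constant at a time $t_\kappa-O(1)$. The network then follows (3) for any bounded number of steps, with $\|\mathbf x_t\|_\infty=o(1)$. By Step 2 it enters $\mathcal R$ before a time $t_\kappa+L$, where $L$ depends on $R$ but not on $\kappa$. By Step 3 it stays there.

In $\mathcal R$ every overlap is $O(R^{-1/2})$. By Proposition 3, each empirical law of $(\xi_i^\mu,\sigma_{i,t+1})$ is then within $O(R^{-1/2}+\sqrt\kappa)$ of a product law. Taking $R$ large, and then $\kappa$ small, proves (b). ∎

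The next theorem shows that in the sparse limit there is no further instability up to the usual capacity scale. It also repairs the rule.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $a_0>0$ with the following property. Let $a\le a_0$ and $\alpha\le(1-\epsilon)/[2a\ln(1/a)]$. Use self-control, and assume one of the following:*

1. *$c^2=2\ln(1/a)$ and $\alpha\ge(1+\epsilon)2a/\pi$;*
2. *$c^2=2\ln(1/a)+\ln(1+a/\alpha)$, with no lower restriction on $\alpha>0$.*

*Then, for $\sigma_0=\xi^1$, $\kappa\le\kappa_0(a,\alpha,\epsilon)$ and every $t$, w.h.p. $m_t\ge1-\epsilon$ and $|q_t/a-1|\le\epsilon$.*

*Proof.* Here $o(1)$ refers to $a\to0$, uniformly in $\alpha$. In both cases $c^2\le(1-\epsilon+a^2)S^2$. With $\epsilon'=\epsilon/5$, this gives $c\le(1-2\epsilon')S$ for small $a$. Also $S\to\infty$ and $H(c)\le\varphi(c)/c=o(a)$.

For $s\ge(1-\epsilon')S$ it follows that $m'=1-o(1)$, $q'=a(1+o(1))$ and $\Psi(s)=S(1+o(1))$. By (13), $\Psi$ is a contraction of this half-line. Recall is therefore predicted, and

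$$
\chi=(1+o(1))\,\frac{2\varphi(c)}{\sqrt{\alpha a}}+o(1).
$$

The square of the fraction is $2a/(\pi\alpha)\le1/(1+\epsilon)$ in case 1. In case 2 it is $2a/[\pi(\alpha+a)]\le2/\pi$. So $\chi<1$, and Theorem 1(a) applies. ∎

## 5. Other connectivities

The failure at low loading is not confined to small fixed $\kappa$. For extreme dilution, an arbitrarily small change of the initial state, made without knowledge of the wiring, destroys recall. At any fixed $\kappa$, no constant $c$ in (2) works for all small loadings.

**Theorem 4.**

*(a) Let $a\le0.1$, $c^2=2\ln(1/a)$ and $\alpha<\alpha_*$, and let $C\to\infty$ with $C/N\to0$ at any rate. Fix $\delta\in(0,1)$. Start from $\xi^1$, with its first $\lfloor\delta N\rfloor$ entries replaced by $\operatorname{sign}\sum_{\mu\ge2}\xi_i^\mu$. Then $m_t$ converges in probability for each $t$, and its limit tends to zero as $t\to\infty$.*

*(b) Fix $\kappa\in(0,1]$, $a<1/3$ and any $c>0$ in (2), and start from $\xi^1$. For every $\epsilon>0$ there is $t_0$ such that, for each $t\ge t_0$ and all $\alpha\le\alpha_0(t)$, w.h.p. $\max_\mu|m_t^\mu|\le\epsilon$.*

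*Proof.* (a) The proofs of (8) and of the statement about joint laws use only two properties of the initial state: it is independent of the wiring, and its activity is positive. Lemmas 1 and 2 allow $\kappa\to0$ with $N$, and the errors then vanish.

All coordinates of $\mathbf x_0$ have the same mean, asymptotic to $\delta\sqrt{2/(\pi ap)}$. Their total variance is $O(p/N)$. Hence $v_0\to2\delta^2/\pi$ and $\|\mathbf x_0\|_\infty\to0$. By (6) and (7), the network follows (3) at every fixed time. Step 2 of the proof of Theorem 2 now applies.

(b) Here $o(1)$ refers to $N\to\infty$ followed by $\alpha\to0$. For $\kappa<1$ we analyse the Gaussian network and transfer the result by Lemma 1. For $\kappa=1$ we have $W=0$, and no coupling is needed. In both cases the self-term in the field is at most $2\alpha$. Redefine $\Sigma^2=\alpha(1-\kappa)q+v$.

Suppose $\|\mathbf x_t\|_\infty=o(\|\mathbf x_t\|)$ and $\alpha=o(\Sigma_t)$. Then the total noise divided by $\Sigma_t$ is asymptotically standard normal. The slabs affected by the self-term thus have vanishing probability, and Lemma 2 with $\gamma=\alpha$ replaces site averages by expectations.

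Smoothing $F$ on the scale $\eta\Sigma_t$ causes an $L^2$ error $O(\sqrt\eta)+o(1)$. Apply (6) and (7) to the smoothed function and to $\mathbf x_t/\Sigma_t$, and then let $\eta\to0$. This gives (3), together with $\mathbf x_{t+1}=(g/\Sigma_t)\mathbf x_t+o(1)$ in norm.

At $t=0$ the other overlaps are those of $\mathbf r$. So $v_0\sim a\alpha\kappa$, $\Sigma_0^2\sim a\alpha$, $z\to c$ and $s\to\infty$. Hence

$$
m_1\to1,\qquad v_1\to4\kappa(1-a)^2\varphi(c)^2>0 .
$$

From then on $z\to0$ at each step, and $v'\ge\frac2\pi(1-a)^2-o(1)$. Both hypotheses therefore hold at every fixed time, and the activity stays bounded below. In the limiting recursion $s=\varrho$, so Lemma 4 gives $m_t\to0$ as $t\to\infty$. Every other overlap is $o(1)$. ∎

## 6. Concluding remarks

For ternary networks with an activity-dependent threshold, the gain $\chi$ decides whether a linearly stable retrieval state of the standard recursion survives at a small positive connection probability. For self-control with $a\le0.1$ and $\alpha<\alpha_*$, the limits $\kappa\to0$ and $t\to\infty$ do not commute. In one order the overlap is almost perfect. In the other, the overlap and the mutual information vanish.

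A threshold must therefore meet two requirements. It must keep false activations rare, which is what $c^2=2\ln(1/a)$ achieves. It must also keep the gain of their feedback below one, which at low loading requires $c$ to depend on $\alpha$. The correction $\ln(1+a/\alpha)$ does this for sparse patterns and is negligible near capacity.

The estimates of Section 4 are uniform in time only after the limit $N\to\infty$, and they do not cover times growing at a prescribed rate with $N$. We have not proved spontaneous collapse from an undisturbed cue when $C/N$ tends to zero at a prescribed rate. Nor have we proved that the erasure is permanent when $\kappa$ is not small. The marginal case $\chi=1$ also remains open.

## References

Agliari E., Barra A., Galluzzi A., Guerra F. and Moauro F. (2012). Multitasking associative networks. *Physical Review Letters*, **109**, 268101.

Amari S. (1989). Characteristics of sparsely encoded associative memory. *Neural Networks*, **2**, 451–457.

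Amari S. and Maginu K. (1988). Statistical neurodynamics of associative memory. *Neural Networks*, **1**, 63–73.

Arenzon J.J. and Lemke N. (1994). Simulating highly diluted neural networks. *Journal of Physics A*, **27**, 5161–5165.

Bayati M. and Montanari A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, **57**, 764–785.

Ben Arous G. and Guionnet A. (1995). Large deviations for Langevin spin glass dynamics. *Probability Theory and Related Fields*, **102**, 455–509.

Bollé D., Dominguez D.R.C. and Amari S. (2000). Mutual information of sparsely coded associative memory with self-control and ternary neurons. *Neural Networks*, **13**, 455–462; arXiv:cond-mat/9806078.

Bollé D. and Dominguez Carreta D. (2000). Mutual information and self-control of a fully-connected low-activity neural network. *Physica A*, **286**, 401–416.

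Bollé D. and Heylen R. (2004). Self-control dynamics for sparsely coded networks with synaptic noise. arXiv:cond-mat/0403576.

Bollé D., Shim G.M., Vinck B. and Zagrebnov V.A. (1994). Retrieval and chaos in extremely diluted Q-Ising neural networks. *Journal of Statistical Physics*, **74**, 565–582.

Bolthausen E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, **325**, 333–366.

Derrida B., Gardner E. and Zippelius A. (1987). An exactly solvable asymmetric neural network model. *Europhysics Letters*, **4**, 167–173.

Domany E., Kinzel W. and Meir R. (1989). Layered neural networks. *Journal of Physics A*, **22**, 2081–2102.

Dominguez D.R.C. and Bollé D. (1998). Self-control in sparsely coded networks. *Physical Review Letters*, **80**, 2961–2964.

Hyvärinen A. and Oja E. (1997). A fast fixed-point algorithm for independent component analysis. *Neural Computation*, **9**, 1483–1492.

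Roudi Y. and Treves A. (2004). An associative network with spatially organized connectivity. *Journal of Statistical Mechanics*, P07010.

van der Vaart A.W. and Wellner J.A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Vershynin R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

Yedidia J.S. (1989). Neural networks that use three-state neurons. *Journal of Physics A*, **22**, 2265–2273.
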